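# Short Proofs of Three Structure Theorems for Bisubmodular Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bisubmodular system on an $n$-element set determines a polyhedron, which need not be bounded. Ando and Fujishige characterized the adjacency of its extreme points by Hasse diagrams of signed posets. We give a short proof of their theorem for arbitrary bisubmodular systems, quoting only textbook facts about faces of polyhedra. The main step applies the feasibility argument of the greedy algorithm to a linear function and to its negative. This replaces the representation theorems for families of signed sets and the theorem on bidirected flows used in the original proof. The same step yields their characterization of extreme points. We also simplify their algorithm that recognizes an extreme point and finds its signed poset in $O(n^2)$ time, given an oracle for the function and its domain. Finally, we prove their decomposition into connected components without using polyhedra.

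**Keywords:** bisubmodular polyhedra, extreme points, adjacency, signed posets.

## 1. Introduction

Bisubmodular polyhedra go back to the work of F. D. J. Dunstan and D. J. A. Welsh [9] and of R. Chandrasekaran and S. N. Kabadi [7] on the greedy algorithm. K. Ando and S. Fujishige [2] described their structure by means of the signed posets of V. Reiner [15]. Our main subject is their adjacency theorem [2, Theorem 3.14]. It says that two distinct extreme points are adjacent exactly when their exchangeability graphs acquire the same transitive closure after the reverse of a suitable Hasse arc is added to each. We also prove the other principal results of [2]: the characterization of extreme points with its oracle algorithm, and the decomposition into connected components.

The proof of the adjacency theorem in [2] depends on several substantial results. It takes from [1] a bijection between signed posets and simple spanning families, and a partition theorem for general families. It obtains generators of the tangent cone from a result on bidirected flows [3]. It also uses, without proof there, the fact that the ideals of a bidirected graph determine its transitive closure. Y. Matsui, T. Naitoh and P. Zhan [13] quote the theorem from [2] for their enumeration algorithm, and we know of no other proof of it. One ingredient, that edges are parallel to roots, can also be obtained from Coxeter theory. F. Ardila, F. Castillo, C. Eur and A. Postnikov [4] treat finite-valued functions through normal fans and wall-crossing, and Y. Iwamasa [11] develops discrete convexity over classical root systems.

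Our proof uses none of this machinery. A bisubmodular function that vanishes on a maximal chain is nonnegative. Hence a *linear* function that vanishes on a maximal chain of tight sets vanishes on all tight sets. The equations given by a chain can be solved by inspection, and the solution shows that every edge is parallel to an arc. Two short lemmas then express this in terms of exchangeability graphs and transitive closures.

Section 2 contains the definitions and these lemmas. Section 3.1 treats extreme points and the algorithm. Section 3.2 proves the adjacency theorem and does not use the algorithm. Section 3.3, on connected components, needs only the definitions.

Several of the ideas are borrowed. Lemma 2.1 is the classical greedy feasibility argument ([10], [9], [7]), with the passage to one orthant used in [2, Lemma 2.1]. That a maximal chain spans the tight constraints is familiar for submodular functions (see [12]). For bisubmodular functions it appears in [2, Corollary 3.12] as a consequence of the partition theorem, whereas we prove it first and build on it. Working with $2n$ literals is standard for implication graphs [5] and signed posets (see [8]), and Lemma 2.3 is related to the strong closure of octagonal constraints [14]. Further debts to [2] are noted where they occur. Numbered references to [2] are to its 1994 version.

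## 2. Definitions and Preliminaries

### 2.1. Bisubmodular systems and maximal chains

Let $V$ be a set of $n\ge 1$ elements, and let $\chi_v$ $(v\in V)$ be the unit vectors of $\mathbf R^V$. The $2n$ vectors $\pm\chi_v$ are called *literals*. An *arc* is a difference $i-j$ of distinct literals. If $j=-i$, it is the *selfloop* $2i$. No arc is a positive multiple of another.

A *signed set* is a set of literals containing no opposite pair. We identify it with the sum of its elements, a vector in $\{0,\pm1\}^V$, and so speak of its support and its negative. The *reduced union* $X\sqcup Y$ is $X\cup Y$ with all opposite pairs removed. The symbols $\sqcap$ and $\sqsubseteq$ of [2] become $\cap$ and $\subseteq$. As vectors,

$$X+Y=(X\sqcup Y)+(X\cap Y). \tag{2.1}$$

A family of signed sets is *closed* if it contains $\emptyset$ and is closed under $\sqcup$ and $\cap$. It is *spanning* if some member has support $V$. A spanning family is *simple* if, for any distinct $v,w\in V$, the support of some member contains exactly one of them. A real function $f$ on a closed family is *bisubmodular* if

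$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\cap Y) \tag{2.2}$$

for all members $X,Y$. By (2.1), linear functions satisfy (2.2) with equality.

A *bisubmodular system* $(\mathcal F,f)$ consists of a spanning closed family $\mathcal F$ and a bisubmodular function $f$ on it with $f(\emptyset)=0$. We fix an arbitrary such system. Its *bisubmodular polyhedron* is

$$\mathrm P_*(f)=\{x\in\mathbf R^V\mid \langle x,X\rangle\le f(X)\text{ for all }X\in\mathcal F\}. \tag{2.3}$$

For $x\in\mathbf R^V$, let $\mathcal F(x)$ be the family of *tight* sets, those $X\in\mathcal F$ with $\langle x,X\rangle=f(X)$. If $x\in\mathrm P_*(f)$, then $\mathcal F(x)$ is closed, being the zero set of the nonnegative bisubmodular function $f-\langle x,\cdot\rangle$.

We quote two facts that hold for every finite system of linear inequalities (see [16, Chapter 8]). Here $\perp$ denotes the orthogonal complement.

**(P1)** Two points of $\mathrm P_*(f)$ lie in the relative interior of the same face if and only if they have the same tight sets. The face with $x$ in its relative interior has affine hull $x+\mathcal F(x)^\perp$.

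**(P2)** At an extreme point $x$, the *tangent cone*

$$\mathrm{TC}(x)=\{d\in\mathbf R^V\mid \langle d,X\rangle\le0\text{ for all }X\in\mathcal F(x)\} \tag{2.4}$$

is pointed and is generated by its extreme rays. These rays are the directions of the edges, bounded or not, that leave $x$.

In the next two lemmas, $\mathcal G$ is any closed family and

$$\emptyset=C_0\subset C_1\subset\cdots\subset C_k \tag{2.5}$$

is a *maximal chain* of $\mathcal G$, one into which no further member can be inserted. Its *length* is $k$.

**Lemma 2.1:** *A bisubmodular function $g$ on $\mathcal G$ that vanishes on the chain (2.5) is nonnegative.*

(Proof) We first show by induction on $m$ that $g(X)\ge0$ for members $X\subseteq C_m$. The case $m=0$ is clear. If $X\subseteq C_m$ and $X\not\subseteq C_{m-1}$, then $X\sqcup C_{m-1}=C_m$ by maximality, so (2.2) gives $g(X)\ge g(X\cap C_{m-1})\ge0$.

Now let $X\in\mathcal G$ be arbitrary and put $Y=X\sqcup C_k$. No literal of $Y$ is opposite to one of $C_k$. Hence $Y\cup C_k\in\mathcal G$, and $Y\subseteq C_k$ by maximality. Thus $g(X)\ge g(Y)+g(X\cap C_k)\ge0$. □

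**Lemma 2.2:** *The space $\mathcal G^\perp$ has dimension $n-k$ and is spanned by arcs. Moreover, $k=n$ if and only if $\mathcal G$ is simple and spanning.*

(Proof) If $d$ is orthogonal to the chain, Lemma 2.1 applied to $\langle d,\cdot\rangle$ and $\langle -d,\cdot\rangle$ gives $d\in\mathcal G^\perp$. Therefore

$$\mathcal G^\perp=\{B_1,\dots,B_k\}^\perp,\qquad B_m=C_m\setminus C_{m-1}. \tag{2.6}$$

The $B_m$ have disjoint nonempty supports, so this space has dimension $n-k$. It is spanned by the arcs $i-j$ with $i,j$ in a common $B_m$, together with the selfloops outside the support of $C_k$.

If $k=n$, each $B_m$ is a single literal, and the chain alone shows that $\mathcal G$ is simple and spanning. If $k<n$, some arc is orthogonal to $\mathcal G$. If it is a selfloop, $\mathcal G$ is not spanning. Otherwise no member has exactly one end of the arc in its support. □

### 2.2. Bidirected graphs and their ideals

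A *bidirected graph* $G$ is a set of arcs; we do not distinguish an arc $a$ from the vector called $\partial a$ in [2]. A signed set $X$ is an *ideal* of $G$ if $\langle a,X\rangle\le0$ for all $a\in G$. We write $\mathcal I(G)$ for the family of ideals. Since $\langle i,X\rangle\in\{0,\pm1\}$ for each literal $i$,

$$\langle i-j,X\rangle\le0\iff (i\in X\Rightarrow j\in X)\text{ and }(-j\in X\Rightarrow -i\in X). \tag{2.7}$$

The *transitive closure* $\tilde G$ is obtained by applying the following rules, which are those of [2], as long as they produce new arcs.

**(T1)** From arcs $i-j$ and $j-k$ with $i\ne k$, produce $i-k$.

**(T2)** From selfloops $2i$ and $2j$ with $j\ne\pm i$, produce $i+j$.

A *signed poset* is a transitively closed graph with no two opposite arcs. Its *Hasse diagram* consists of those arcs that are not nonnegative combinations of its other arcs.

**Lemma 2.3:** *An arc $a$ belongs to $\tilde G$ if and only if $\langle a,X\rangle\le0$ for all $X\in\mathcal I(G)$. Hence two graphs have the same ideals if and only if they have the same transitive closure.*

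(Proof) Both rules produce nonnegative combinations. This gives the "only if" part and $\mathcal I(\tilde G)=\mathcal I(G)$.

For the converse, write $k\to l$ if $k=l$ or $k-l\in\tilde G$. This relation is transitive by (T1), and $k\to l$ is equivalent to $-l\to-k$. Let $a=i-j$ be nonpositive on all ideals.

Suppose $i\not\to-i$. Then $X=\{k\mid i\to k\}$ is a signed set, since $k,-k\in X$ would give $i\to k\to-i$. By (2.7), $X$ is an ideal. As it contains $i$, it contains $j$, so $a\in\tilde G$. If $-j\not\to j$, the same argument applies to $a=(-j)-(-i)$. In the remaining case $2i$ and $-2j$ belong to $\tilde G$, and $a$ either equals $2i$ or is produced by (T2). □

### 2.3. Exchangeability graphs

Let $x\in\mathrm P_*(f)$. A literal $i$ is *saturated* if it belongs to a tight set. In that case there is a smallest tight set containing $i$, denoted by $\mathrm{dep}(i)$. The *exchangeability graph* of $x$ is

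$$G(x)=\{2i\mid i\text{ unsaturated}\}\cup\{i-j\mid i\text{ saturated},\ j\in\mathrm{dep}(i)\setminus\{i\}\}. \tag{2.8}$$

For a saturated literal $i$ and a tight set $X$ we have

$$j\in\mathrm{dep}(i)\text{ and }-j\in X\ \Longrightarrow\ -i\in X, \tag{2.9}$$

since otherwise the tight set $\mathrm{dep}(i)\sqcup X$ would contain $i$ but not $j$. A symmetry of this kind is quoted in [2] from [1]. The next lemma is [2, Theorem 2.8], and its proof follows the one given there.

**Lemma 2.4:** *For $x\in\mathrm P_*(f)$ we have $\mathcal I(G(x))=\mathcal F(x)$.*

(Proof) A tight set contains no unsaturated literal, and it contains $\mathrm{dep}(i)$ whenever it contains $i$. By (2.9) and (2.7) it is an ideal. Conversely, let $X$ be an ideal. By (2.7), each $i\in X$ is saturated and satisfies $\mathrm{dep}(i)\subseteq X$. So $X$ is a union of tight sets in which no cancellation occurs, and is tight. □

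## 3. The Structure Theorems

### 3.1. Extreme points and their recognition

The equivalence of (a) and (b) below is [2, Theorem 3.4].

**Theorem 3.1:** *For $x\in\mathbf R^V$ the following are equivalent.*

(a) *$x$ is an extreme point of $\mathrm P_*(f)$.*

(b) *$x\in\mathrm P_*(f)$, and $\mathcal F(x)$ is simple and spanning.*

(c) *$\mathcal F(x)$ contains a chain of length $n$.*

(Proof) A chain of length $n$ is maximal in $\mathcal F$. So (c) implies $x\in\mathrm P_*(f)$, by Lemma 2.1 applied to $f-\langle x,\cdot\rangle$. For $x\in\mathrm P_*(f)$, each of the three conditions is equivalent to $\mathcal F(x)^\perp=\{0\}$, by (P1) and Lemma 2.2. □

Let $x$ be an extreme point, and let $\mathcal P(x)$ be the transitive closure of $G(x)$. Lemmas 2.3 and 2.4 give

$$\mathcal P(x)=\{a\mid a\text{ is an arc},\ a\in\mathrm{TC}(x)\}. \tag{3.1}$$

Since $\mathrm{TC}(x)$ is pointed, $\mathcal P(x)$ is a signed poset. By the same lemmas it is the only signed poset whose family of ideals is $\mathcal F(x)$, so it is the one associated with $x$ in [2]. Denote its Hasse diagram by $\mathcal H(x)$.

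We now give the algorithm. Its input is any $x\in\mathbf R^V$, with an oracle that returns $f(X)$ or reports that $X\notin\mathcal F$. Steps 1 and 2 are essentially Algorithm I of [2], which adapts that of Bixby, Cunningham and Topkis [6]. Step 3 replaces Algorithm II of [2] by a second use of the same subroutine. The sets $Z_k$ already occur in the analysis in [2].

**Algorithm**

**Step 1:** Put $C_0=\emptyset$. For $m=1,\dots,n$, find a literal $i_m$ with $i_m,-i_m\notin C_{m-1}$ such that $C_m=C_{m-1}\cup\{i_m\}$ is tight. If there is none, stop and report that $x$ is not an extreme point.

**Step 2:** For each $k$, put $\mathrm{dep}(i_k)\leftarrow\mathrm{Shrink}(C_n,i_k)$.

**Step 3:** For each $k$, obtain $Z_k$ from $C_n$ by negating every $i_m$ with $i_k\in\mathrm{dep}(i_m)$. If $Z_k$ is tight, put $\mathrm{dep}(-i_k)\leftarrow\mathrm{Shrink}(Z_k,-i_k)$. Otherwise declare $-i_k$ unsaturated.

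**Shrink$(Z,i)$:** Put $Y\leftarrow Z$. For $m=n,\dots,1$, if $i_m\ne i$ and $Y\setminus\{i_m\}$ is tight, put $Y\leftarrow Y\setminus\{i_m\}$. Return $Y$.

(End)

**Theorem 3.2:** *With $O(n^2)$ oracle calls and elementary operations, one can decide whether a given $x\in\mathbf R^V$ is an extreme point of $\mathrm P_*(f)$ and, if it is, find all the sets $\mathrm{dep}(i)$ and the signed poset $\mathcal P(x)$.*

(Proof) If Step 1 succeeds, $x$ is extreme by Theorem 3.1. If $x$ is extreme, every maximal chain of $\mathcal F(x)$ has length $n$ by Lemma 2.2, so Step 1 succeeds. Assume this from now on.

Let $Z$ be tight, $i\in Z$ and $D=\mathrm{dep}(i)$. We claim that $\mathrm{Shrink}(Z,i)$ returns $D$ whenever $Z\setminus D\subseteq C_n$. The sets $Y_m=D\cup(Z\cap C_m)$ are tight, with $Y_n=Z$ and $Y_0=D$. If $i_m\notin D$, then $i_m\ne i$ and $Y_m\setminus\{i_m\}=Y_{m-1}$ is tight. If $i_m\in D$, then $Y_m=Y_{m-1}$, and $i_m$ is kept because every tight set containing $i$ contains it. So iteration $m$ turns $Y_m$ into $Y_{m-1}$. This proves the claim and justifies Step 2.

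In Step 3 we have $-i_k\in Z_k$, so $Z_k$ is not tight if $-i_k$ is unsaturated. Otherwise let $D=\mathrm{dep}(-i_k)$. Applying (2.9) in both directions shows that $i_k\in\mathrm{dep}(i_m)$ if and only if $-i_m\in D$. Hence $Z_k=(C_n\sqcup D)\sqcup D$. This set is tight and satisfies $Z_k\setminus D\subseteq C_n$, so the claim applies.

We now have $G(x)$, and one round of (T2) gives $\mathcal P(x)$. Indeed, let $i-j\in\mathcal P(x)$. If $i$ or $-j$ is saturated, (2.7) with $X=\mathrm{dep}(i)$ or $X=\mathrm{dep}(-j)$ gives $i-j\in G(x)$. Otherwise $2i,-2j\in G(x)$.

There are $O(n^2)$ tests of tightness. Apart from $O(n)$ starting sets, each tested set differs from the current one in at most one literal, so all the inner products with $x$ take $O(n^2)$ operations. The round of (T2) also takes $O(n^2)$ operations. □

### 3.2. Edges and adjacency

For an extreme point $x$ and an arc $a\in\mathcal H(x)$, put $G'(x,a)=G(x)\cup\{-a\}$. The next two theorems contain Theorems 3.5, 3.13 and 3.14 of [2].

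**Theorem 3.3:** *Let $x$ be an extreme point of $\mathrm P_*(f)$. The extreme rays of $\mathrm{TC}(x)$, that is, the directions of the edges leaving $x$, are exactly the rays spanned by the arcs of $\mathcal H(x)$. On the relative interior of the edge with direction $a\in\mathcal H(x)$, the family of tight sets is $\mathcal I(G'(x,a))$.*

(Proof) If $y$ is in the relative interior of an edge, the edge is parallel to the line $\mathcal F(y)^\perp$, which is spanned by an arc by Lemma 2.2. The negative of an arc is an arc, so by (P2) and (3.1) every extreme ray of $\mathrm{TC}(x)$ contains exactly one arc of $\mathcal P(x)$. Such an arc is not a nonnegative combination of the others, while every other arc of $\mathcal P(x)$ is a nonnegative combination of these. Hence these arcs form $\mathcal H(x)$.

For $a\in\mathcal H(x)$ and small $\varepsilon>0$,

$$\mathcal F(x+\varepsilon a)=\{X\in\mathcal F(x)\mid\langle a,X\rangle=0\}=\mathcal I(G'(x,a)). \tag{3.2}$$

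The second equality holds because $\langle a,\cdot\rangle\le0$ on $\mathcal F(x)=\mathcal I(G(x))$. □

**Theorem 3.4:** *Distinct extreme points $x_1,x_2$ of $\mathrm P_*(f)$ are adjacent if and only if $G'(x_1,a_1)$ and $G'(x_2,a_2)$ have the same transitive closure for some $a_1\in\mathcal H(x_1)$ and $a_2\in\mathcal H(x_2)$. Any such arcs satisfy $a_2=-a_1$.*

(Proof) By Lemma 2.3, the closures are equal exactly when the two graphs have the same ideals. By Theorem 3.3 and (P1), this means that the edge leaving $x_1$ in direction $a_1$ is the edge leaving $x_2$ in direction $a_2$. Every edge at $x_1$ or $x_2$ arises from a Hasse arc, so such $a_1,a_2$ exist exactly when some edge contains both points. That edge is the segment joining them, whence $a_2=-a_1$. □

### 3.3. Connected components

Call a signed set $Z$ *null* if $Z,-Z\in\mathcal F$ and $f(Z)+f(-Z)=0$. The system is *connected* if every null set has support $\emptyset$ or $V$. It is *fully connected* if $\emptyset$ is the only null set. For $U\subseteq V$, let $X_U$ be the part of a signed set $X$ supported in $U$. The *restriction* of the system to $U$ keeps the members of $\mathcal F$ supported in $U$.

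The next lemma isolates, for a single null set, the calculation (3.52) of [2].

**Lemma 3.5:** *Let $Z$ be a null set with support $U$. For every $X\in\mathcal F$, the sets $X_U$ and $X_{V\setminus U}$ belong to $\mathcal F$, and $f(X)=f(X_U)+f(X_{V\setminus U})$.*

(Proof) The sets $X\cap Z$ and $X\cap(-Z)$ have reduced union $X_U$ and intersection $\emptyset$. The sets $X\sqcup Z$ and $X\sqcup(-Z)$ have reduced union $X$ and intersection $X_{V\setminus U}$. This proves the first assertion, and (2.2) gives

$$\begin{aligned}
2f(X)&=f(X)+f(Z)+f(X)+f(-Z)\\
&\ge f(X\cap Z)+f(X\cap(-Z))+f(X\sqcup Z)+f(X\sqcup(-Z))\\
&\ge f(X_U)+f(X)+f(X_{V\setminus U})\\
&\ge 2f(X).
\end{aligned} \tag{3.3}$$

So equality holds throughout. □

We deduce [2, Theorem 3.20]. Condition (i) below ensures that each restriction is a bisubmodular system on its block.

**Theorem 3.6:** *There is exactly one partition $\Pi$ of $V$ with the following properties.*

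(i) *$X_U\in\mathcal F$ for all $X\in\mathcal F$ and $U\in\Pi$.*

(ii) *The restrictions to the blocks are connected, and at most one is fully connected.*

(iii) *$f(X)=\sum_{U\in\Pi}f(X_U)$ for all $X\in\mathcal F$.*

(Proof) Call a partition *additive* if it satisfies (i) and (iii). For an additive partition,

$$Z\text{ is null}\iff Z_U\text{ is null for every block }U. \tag{3.4}$$

Indeed, both $\pm Z$ belong to $\mathcal F$ exactly when all the $\pm Z_U$ do. In that case $f(Z)+f(-Z)$ is the sum of the numbers $f(Z_U)+f(-Z_U)$, which are nonnegative by (2.2).

*Existence.* The partition $\{V\}$ is additive. Choose an additive partition with as many blocks as possible. Its restrictions are connected, since Lemma 3.5 would split a disconnected one. Merge the fully connected blocks, if any, into one block. The partition stays additive, and the merged block is fully connected by (3.4).

*Uniqueness.* Let $\Pi$ satisfy (i)–(iii). Each block that is not fully connected is the support of a null set. By (3.4) and (ii), the support of every null set is a union of such blocks. These blocks are therefore exactly the minimal nonempty supports of null sets, and so do not depend on $\Pi$. The remaining block, if there is one, is the complement of their union. □
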